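\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hel}{\mathrm{h}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\normsq}[1]{\left\|#1\right\|^2}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{The Exact Error Floor of Federated Client Selection under Partial Visibility: Temporal Context Times Spatial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
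Federated learning (FL) under partial visibility is biased toward the clients that are visible most often. Known corrections follow each client throughout training, whereas recent selection policies also draw on a short temporal context and on interactions among the visible clients. We determine exactly what these two resources can achieve by themselves. Each of $N$ clients is independently visible with an unknown probability in $[a,b]$, and observations can be linked to the same client only within $H$ rounds. For every integer $r\ge2$ and every horizon $N^{r-2}\ll T\ll N^{r-1}$, the minimax squared gradient norm converges to
\[
\frac{\zeta^2}{\sinh^2(rH\theta)},\qquad \theta=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},
\]
unless the initial model already has a better guarantee. Here $\zeta^2$ is the data heterogeneity. The integer $r$ is the highest order of interaction among clients that the horizon lets the server measure, and it multiplies the context length. The lower bound holds for servers with unlimited memory and arbitrary aggregation. It is attained by a policy that averages the $K$ highest-scoring local models, even for $K=1$. In particular, the bias can be made arbitrarily small with fully anonymous, stateless clients, and we find the exact power of $N$ that this costs in rounds.
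\end{abstract}

\IEEEPARstart{F}{ederated} learning (FL) aims to fit one model to the data of an entire client population~\cite{fedavg}. Under partial visibility, each round exposes only a part of that population. If some clients are visible more often than others, plain averaging optimizes an objective that overweights their data~\cite{fedau,agnostic}. The resulting error does not decrease with further training.

The established remedy is to record how often each client appears. This requires a lasting identifier at the server or a lasting counter on the device. In the standard description of cross-device FL, however, clients are stateless and cannot be indexed~\cite{kairouz}. Between these extremes lie systems that can recognize a client only for a limited time, for example because identifiers are rotated.

Hou \textit{et al.}~\cite{hou} model client selection under partial visibility as a Partially Observable Markov Decision Process (POMDP). Their policy selects the top $K$ clients according to scores built from three sources: a \emph{temporal} context of $H$ rounds, \emph{spatial} attention among the visible clients, and an embedding of each client's \emph{identity}. In their experiments, accuracy improves with $H$ and drops when the embedding is removed. Their convergence bound has a non-vanishing error term that involves neither $H$ nor the embedding. This leaves three questions open. Which part of the error is unavoidable with a context of length $H$? Do interactions among clients reveal anything that individual histories do not? Can they replace identities?

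We answer these questions for independent availability with unknown, unequal probabilities. Our contributions are the following. (1) We find the minimax error, including its constant (Theorem~\ref{th:main}). It is a staircase in the number of rounds, with a step at each power of $N$. On the step of order $r$, a context of length $H$ acts as one of length $rH$. (2) We attain this error with a top-$K$ policy that corrects the bias using fluctuations in the number of visible clients (Theorem~\ref{th:upper}). (3) We prove the matching converse for all algorithms, under both sliding windows and rotating pseudonyms (Theorem~\ref{th:lower}). (4) We derive the exact order in $N$ of the round complexity, and we show that the factor $r$ disappears when a mobile server sees one cluster at a time (Section~\ref{sec:design}).

\section{Related Work}

Methods for unknown availability keep a record for each client. MIFA~\cite{mifa} stores the latest update. F3AST~\cite{f3ast} and the method of Sun \textit{et al.}~\cite{sun} track participation rates. FedAWE~\cite{fedawe} and FedSWE~\cite{fedswe} scale an update by the time since the client last appeared. FedAU~\cite{fedau} averages participation intervals that are cut off at a fixed length. With cutoff $H$, its bound contains the bias term $\frac1N\sum_i(1-p_i)^{2H}$, where $p_i$ is the availability of client $i$. This is the closest earlier guarantee for bounded history that we know. These works do not ask what is achievable when the records must expire.

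Existing lower bounds concern other obstacles. Yang \textit{et al.}~\cite{anarchic} obtain an error floor from adversarial participation. Morishita~\cite{morishita} gives the order of the floor caused by a given error in the weights. Arjevani \textit{et al.}~\cite{arjevani} study finite sums without indices under uniform sampling, where there is no participation bias.

Our techniques have several sources. Wu and Yang~\cite{wuyang} pair Chebyshev estimators with moment-matching lower bounds to estimate support size, and we use the same duality. Closest in spirit is the work of Eden \textit{et al.}~\cite{eden}, who estimate a sum from a slightly biased sampler. Counting $k$-fold collisions reduces the bias to its $k$th power, and the exponent of their sample complexity also changes in steps. Collisions require identities, whereas the factor $r$ in our result comes from unlabeled counts. Sums of Bernoulli variables with many equal power sums are known to be close in distribution~\cite{dp,dks}. Our converse needs the sharp dependence on $N$ for a fixed number of equal power sums, along an entire trajectory of overlapping windows. We obtain it from a zero-free-region argument of the kind used for partition functions~\cite{scottsokal,barvinok}. Estimating cumulants from aggregate counts is a familiar device (see~\cite{batched} for a recent use), and our estimator is built on Good's formula~\cite{good}. The selection rule combines error feedback~\cite{ef} with Blackwell's approachability idea~\cite{blackwell}.

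\section{Methods}

\subsection{Problem Formulation}

There are $N$ clients with local objectives $F_i$, and the goal is to minimize $F=\frac1N\sum_{i=1}^NF_i$ from an initial model $W^0$. In round $t=1,\dots,T$, the server broadcasts a model $W$. Each client $i$ in the visible cluster $\mathcal C^t$ returns a stochastic gradient $g_i$, or equivalently the local model $W-\eta g_i$.

We use the Random Availability pattern of~\cite{hou}, with unequal probabilities as in~\cite{fedau}. The events $\{i\in\mathcal C^t\}$ are independent over $i$ and $t$, and
\[
\Pr(i\in\mathcal C^t)=p_i\in[a,b],\qquad 0<a<b\le1 .
\]
The server knows $N$, $a$ and $b$. It does not know the $p_i$, which may be related to the $F_i$ in any way.

\subsection{POMDP Model}\label{sec:model}

\subsubsection{Observations}
The hidden state includes the pairs $(F_i,p_i)$. The \emph{context length} $H\ge1$ is the span over which observations come linked to the same client. Divide the rounds into consecutive \emph{epochs} of $H$ rounds. We treat two forms of context.
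\begin{itemize}
\item \textbf{Sliding window.} In each round the server receives a table covering the latest $H$ rounds. It has one row for each client seen in those rounds, listing when that client was visible and what it returned. The rows are unlabeled and are shuffled afresh in every round.
\item \textbf{Rotating pseudonyms.} Each update carries its client's pseudonym. Distinct random pseudonyms are drawn afresh in every epoch.
\end{itemize}
Clients keep no other state. For $H=1$, both forms describe anonymous, stateless clients.

\subsubsection{Actions}
An \emph{algorithm} chooses each broadcast, and a final model $\hat W$, as an arbitrary randomized function of all observations so far. Its memory and computation are unlimited. It has no other source of information about the clients.

\subsection{Spatio-Temporal Gradient Estimator}

\subsubsection{Target Weights}
Define $\theta>0$ by $\cosh\theta=(b+a)/(b-a)$, which agrees with the expression in the abstract. For an integer $d\ge1$, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
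\begin{equation}\label{eq:phi}
\mu_d=\frac1{\cosh(d\theta)},\qquad
\phi(p)=1-\mu_d\,\mathsf T_d\!\left(\frac{a+b-2p}{b-a}\right).
\end{equation}
Then $\phi(0)=0$ and $|\phi-1|\le\mu_d<1$ on $[a,b]$. We want client $i$ to receive expected weight $\phi(p_i)$. A weight computed from the client's own attendance in $H$ rounds has an expectation of degree at most $H$ in $p_i$. Interactions among clients will let us reach degree $d=rH$.

\subsubsection{Temporal Statistics}
Fix a model $W$ and a reference vector $v$, and broadcast $W$ during $r$ epochs. For $1\le j\le H$, let $Y_{i,j}^l$ indicate that client $i$ is visible in each of the last $j$ rounds of epoch $l$. Let $g_i^l$ be its gradient in the last round of that epoch. Under either form of context, the server can compute
\begin{equation}\label{eq:stats}
X_j^l=\frac1N\sum_iY_{i,j}^l\,(g_i^l-v),\qquad M^l=\sum_iY_{i,H}^l .
\end{equation}

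\subsubsection{Spatial Interaction}
Let $\omega_s=\exp(2\pi\sqrt{-1}/s)$. Put $D_{j,1}=X_j^1$, and for $2\le s\le r$ put
\begin{equation}\label{eq:good}
D_{j,s}=\frac1s\operatorname{Re}\left[\Big(\sum_{l=1}^s\omega_s^lX_j^l\Big)\Big(\sum_{l=1}^s\omega_s^lM^l\Big)^{s-1}\right].
\end{equation}
This estimates a joint cumulant of the aggregate update and the head count. Lemma~\ref{lem:est} shows that it gives client $i$ the expected weight $\phi_{j,s}(p_i)$, where
\begin{equation}\label{eq:basis}
\phi_{j,s}(p)=\frac{\partial^{s-1}}{\partial u^{s-1}}\left[1-\frac{1-p^j}{1+p^H(e^u-1)}\right]_{u=0}.
\end{equation}
Expanding in powers of $e^u-1$ shows that $\phi_{j,s}$ is a polynomial that vanishes at $0$ and has leading term $(-1)^{s-1}(s-1)!\,p^{j+(s-1)H}$. Each degree from $1$ to $rH$ occurs exactly once. Hence, for $d=rH$, a triangular system gives real coefficients with $\phi=\sum_{j,s}c_{j,s}\phi_{j,s}$. Our estimator is
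\begin{equation}\label{eq:D}
D=\sum_{j=1}^H\sum_{s=1}^rc_{j,s}D_{j,s}.
\end{equation}
For example, when $H=1$ and $r=2$, it is a positive multiple of
\[
(a+b-1)X_1^1+\tfrac12(X_1^2-X_1^1)(M^2-M^1).
\]
This uses only the sum of the updates and the number of visible clients in two rounds.

\subsection{Algorithm}

Algorithm~\ref{alg:main} never adds $D$ to the model. It accumulates $D$ in a query vector $q$ that scores the clients, and every new global model is a plain average of $K$ local models. To control the variance, selection takes place within a random shortlist. Let $\kappa=(1+\mu_{rH})/(1-\mu_{rH})$, and fix a constant $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge4\kappa,\qquad 2(b/a)\,\Lambda e^{-\Lambda/16}\le1/\kappa .
\end{equation}

\begin{algorithm}[ht]
\caption{Top-$K$ selection with context length $H$ and spatial order $r$}
\label{alg:main}
\begin{algorithmic}[1]
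\REQUIRE Rounds $T\ge(r+1)H$, selection size $1\le K\le aN/\Lambda$, learning rate $\eta\le1/L$ ($L$ is the smoothness constant)
\STATE $W\leftarrow W^0$, \ $q\leftarrow0$, \ $J\leftarrow\lfloor T/((r+1)H)\rfloor$
\FOR{each of $J$ blocks, made of epochs $0,1,\dots,r$}
\STATE Broadcast $W$ throughout the block
\STATE \textbf{Shortlist:} In the last round of epoch $0$, put each visible client in $\cL$ independently with probability $\Lambda K/(aN)$
\IF{$|\cL|\ge K$}
\STATE \textbf{Selection:} Let $\mathcal S$ be the $K$ clients of $\cL$ with the largest scores $\inner q{g_i}$, and let $v=\frac1K\sum_{i\in\mathcal S}g_i$
\STATE \textbf{Observation:} Compute $D$ from epochs $1,\dots,r$ by Eqs.~\eqref{eq:stats}--\eqref{eq:D}
\STATE \textbf{Aggregation:} $W\leftarrow W-\eta v$, \ $q\leftarrow(1-L\eta)q+D$
\ENDIF
\ENDFOR
\RETURN the model $\hat W$ broadcast in a uniformly random block
\end{algorithmic}
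\end{algorithm}

\section{Convergence Analysis}

We use three standard assumptions, with known constants $L,\Delta,\zeta>0$ and $\sigma\ge0$. Neither convexity nor bounded gradients are required.

\begin{assumption}[$L$-Smoothness]\label{ass:smooth}
$\nabla F$ is $L$-Lipschitz, and $F(W^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{ass:noise}
Given the past and the broadcast model $W$, the gradients of a round are independent of each other and of visibility. They satisfy $\E g_i=\nabla F_i(W)$ and $\E\normsq{g_i-\nabla F_i(W)}\le\sigma^2$.
\end{assumption}

\begin{assumption}[Data Heterogeneity]\label{ass:het}
For every $W$, $\frac1N\sum_i\normsq{\nabla F_i(W)-\nabla F(W)}\le\zeta^2$.
\end{assumption}

Fix any model dimension and either form of context. Define
\[
\Err_H(N,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\normsq{\nabla F(\hat W)},
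\qquad
\Phi_d=\frac{\zeta^2}{\sinh^2(d\theta)}=\frac{\zeta^2\mu_d^2}{1-\mu_d^2},
\]
where the supremum ranges over all $p_i\in[a,b]$ and all objectives and gradient oracles that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:het}.

\begin{theorem}[Exact Error Floor]\label{th:main}
Fix integers $H\ge1$ and $r\ge2$. If $N\to\infty$, $T/N^{r-2}\to\infty$ and $T/N^{r-1}\to0$, then
\[
\Err_H(N,T)\ \longrightarrow\ \min\left\{2L\Delta,\ \frac{\zeta^2}{\sinh^2(rH\theta)}\right\}.
\]
\end{theorem}

The value $2L\Delta$ is what returning $W^0$ guarantees. Theorem~\ref{th:main} follows from two bounds that hold at finite $N$ and $T$.

\begin{theorem}[Convergence with Top-$K$ Selection]\label{th:upper}
Let $r\ge2$ and $V_0=(\zeta^2+\sigma^2)N^{r-2}$. With $\eta=L^{-1}\min\{1,\sqrt{L\Delta/(V_0J)}\}$, Algorithm~\ref{alg:main} satisfies
\[
\left(\E\normsq{\nabla F(\hat W)}\right)^{1/2}\le\sqrt{\Phi_{rH}}+C\left(\frac{L\Delta V_0}{T}\right)^{1/4}+C\left(\frac{L\Delta}T\right)^{1/2},
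\]
where $C$ depends only on $a,b,r,H$.
\end{theorem}

\begin{theorem}[Converse]\label{th:lower}
Let $r\ge1$ and $\gamma\in(0,1)$. There is $C=C(a,b,r,H,\gamma)$ such that, for all $N\ge C$ and all $T$,
\[
\Err_H(N,T)\ge\left(1-\gamma-C\sqrt{T/N^{r-1}}\right)\min\{2L\Delta,\Phi_{rH}\}.
\]
This holds already for noiseless quadratic objectives, and even if each visible client reveals its entire objective.
\end{theorem}

\begin{remark}
A joint cumulant of $r$ window statistics depends on each $p_i$ through a polynomial of degree at most $rH$. This is the origin of the product. The cumulant has size of order $N$, while a single estimate of it fluctuates on the scale $N^{r/2}$, so measuring it takes about $N^{r-2}$ rounds. For $r=2$ this cost does not grow with the population. Theorem~\ref{th:lower} shows that no other statistic does better. It also covers any number of local training steps.
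\end{remark}

All proofs are given in the Appendix.

\section{Analysis of Design Choices}\label{sec:design}

\subsection{Impact of Context Length $H$}

\begin{corollary}[Round Complexity]\label{cor:rounds}
Fix $0<\varepsilon<\sqrt{2L\Delta}$, and suppose that $\alpha=\operatorname{arsinh}(\zeta/\varepsilon)/(H\theta)$ is not an integer. As $N\to\infty$, the least $T\ge1$ with $\Err_H(N,T)\le\varepsilon^2$ is
\[
\Theta\big(N^{\max\{\lceil\alpha\rceil-2,\,0\}}\big).
\]
\end{corollary}

The number of rounds therefore stays bounded in $N$ exactly when $\alpha<2$, apart from the boundary case. Since $\theta\ge2\sqrt{a/b}$, it suffices to take
\[
H>\tfrac14\sqrt{b/a}\,\operatorname{arsinh}(\zeta/\varepsilon).
\]
By comparison, making $\zeta^2(1-a)^{2H}$ smaller than $\varepsilon^2$ takes $H$ of order $a^{-1}\log(\zeta/\varepsilon)$ for small $a$. The optimal context grows only as a square root, and it depends on $a$ and $b$ only through their ratio.

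Table~\ref{tab:floor} evaluates the formulas. The baseline weights a client by the time since its last appearance, truncated at $H$. Its expected weight is $w(p)=1-(1-p)^H$, and its worst-case squared bias in a large population is $\zeta^2(w(b)-w(a))^2/(4w(a)w(b))$.

\begin{table}[ht]
\centering
\caption{Limiting error divided by $\zeta^2$, for $[a,b]=[0.1,0.4]$ and large $\Delta$.}\label{tab:floor}
\begin{tabular}{@{}cccc@{}}
\toprule
$H$ & Truncated interval weights & Minimax, $1\ll T\ll N$ & Minimax, $N\ll T\ll N^2$\\
\midrule
1 & $0.56$ & $5.1\times10^{-2}$ & $5.5\times10^{-3}$\\
2 & $0.42$ & $6.1\times10^{-4}$ & $7.5\times10^{-6}$\\
4 & $0.23$ & $9.3\times10^{-8}$ & $1.4\times10^{-11}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of Client Identities}

A server with permanent identities can use any $H$, so it reaches every fixed accuracy in a number of rounds independent of $N$. Removing identities altogether corresponds to $H=1$. By Corollary~\ref{cor:rounds}, every fixed accuracy remains reachable, but the exponent of $N$ now grows like $\theta^{-1}\log(\zeta/\varepsilon)$. In particular, no anonymous algorithm has a round complexity that is polynomial jointly in $N$ and $1/\varepsilon$. This is a worst-case counterpart of the identity ablation in~\cite{hou}.

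\subsection{Impact of the Visibility Pattern}

The factor $r$ depends on the independence of the clients. To show this, we consider a version of the Mobile Server pattern of~\cite{hou}. The clients form $B$ clusters of a fixed common size. In each round a uniformly random cluster $c$ is tried. All its clients are visible with an unknown probability $p_c\in[a,b]$, and otherwise no client is visible. The server observes updates with rotating pseudonyms and no cluster labels. Let $\Err_H^{\mathrm{MS}}(B,T)$ be the minimax error.

\begin{theorem}[Mobile Server]\label{th:ms}
$\displaystyle\lim_{B\to\infty}\lim_{T\to\infty}\Err_H^{\mathrm{MS}}(B,T)=\min\{2L\Delta,\Phi_H\}$.
\end{theorem}

Here the error stays at the level $r=1$ however long training lasts.

\section{Conclusion}

We determined the minimax error of FL under random availability when clients can be recognized for only $H$ rounds. Temporal context and interaction among clients enter through their product. Second-order interactions carry no cost that grows with $N$, and each further order costs a factor of $N$ in rounds. Scoring clients and averaging the top $K$ is enough to reach the optimal floor.

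\textbf{Limitations and Future Work.} The sharp limit keeps $a,b,r,H$ fixed. Our constants grow rapidly with $rH$ and as clients become rare, so Table~\ref{tab:floor} does not predict the accuracy of a small deployment. Algorithm~\ref{alg:main} changes the model only once per block, and it relies on independent, stationary availability. The converse excludes side information, such as the validation set used in~\cite{hou}, and we make no claim about the training of that paper's Q-network. The exact error at the transitions $T\asymp N^{r-1}$ remains open.

\appendix

We state six lemmas in Appendix~\ref{app:lemmas}, derive the theorems in Appendix~\ref{app:main}, and prove the lemmas in Appendix~\ref{app:proofs}. Constants $C$ may change from line to line and never depend on $N$, $T$ or $K$. The Hellinger distance $\hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ is a metric and does not increase under randomized maps. It satisfies $\hel^2/2\le\TV\le\hel$ and $\hel^2\le\KL$.

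\subsection{Key Lemmas}\label{app:lemmas}

The first three lemmas give the upper bound. With $\phi$ as in Eq.~\eqref{eq:phi}, write
\[
\bar\phi=\frac1N\sum_i\phi(p_i),\qquad\lambda_i=\frac{\phi(p_i)}{N\bar\phi},\qquad\tilde g(W)=\sum_i\lambda_i\nabla F_i(W).
\]

\begin{lemma}\label{lem:bias}
For every $W$, $\normsq{\tilde g(W)-\nabla F(W)}\le\Phi_d$.
\end{lemma}

\begin{lemma}\label{lem:est}
Let $r\ge2$ and $d=rH$. For fixed $W$ and $v$,
\[
\E D=\bar\phi\,(\tilde g(W)-v),\qquad
\E\normsq D\le CN^{r-2}\left(\zeta^2+\sigma^2+\normsq{v-\nabla F(W)}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:select}
In a block of Algorithm~\ref{alg:main}, the event $\{|\cL|\ge K\}$ is independent of the past and has a fixed probability at least $1/2$. Let $\E'$ denote expectation given the past and this event. Then
\[
\inner q{\E'v}\ge\inner q{\tilde g(W)},\qquad\E'\normsq{v-\nabla F(W)}\le C(\zeta^2+\sigma^2).
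\]
\end{lemma}

The remaining lemmas give the converse. Two finite lists of probabilities are \emph{$d$-matched} if their power sums $\sum_ip_i^j$ agree for $j=1,\dots,d$. Their lengths may differ.

\begin{lemma}\label{lem:nodes}
For every $d\ge1$ and $\gamma\in(0,1)$, there are $d$-matched lists $\mathbf p^+,\mathbf p^-$ with entries in $[a,b]$ whose lengths satisfy
\[
\frac{k_+-k_-}{k_++k_-}\ge(1-\gamma)\mu_d .
\]
\end{lemma}

Suppose each client has a sign $\chi_i\in\{-1,0,1\}$. The \emph{signed transcript} is the sequence of all $T$ observations, with each update replaced by the sign of its sender. Its law does not depend on the algorithm.

\begin{lemma}\label{lem:two}
Suppose two populations have average signs $\mu$ and $-\mu$, where $0<\mu<1$, and their signed transcripts are within total variation $\tau$. Then the minimax error is at least
\[
(1-\tau)\min\left\{2L\Delta,\ \frac{\zeta^2\mu^2}{1-\mu^2}\right\}.
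\]
\end{lemma}

For a sliding window, let $I_t=\{\max(1,t-H+1),\dots,t\}$. For rotating pseudonyms, let $I_t$ consist of the rounds of the current epoch up to $t$. In both cases $I_t\subseteq(t-H,t]$ and $I_t\setminus\{t\}\subseteq I_{t-1}$. The \emph{histogram path} of a set of clients is $(\nu_1,\dots,\nu_T)$, where $\nu_t(x)$ counts the clients whose attendance pattern on $I_t$ is $x\in\{0,1\}^{I_t}$. The next lemma is the main step of the converse.

\begin{lemma}\label{lem:hide}
Let $\mathbf p,\mathbf p'\in[0,1]^k$ be $rH$-matched. Join each of these groups with $n\ge1$ background clients of probability $a$, and let $P,P'$ be the laws of the two histogram paths. Then
\[
\hel^2(P,P')\le C\,T\,n^{-(r+1)},\qquad C=C(a,k,r,H).
\]
\end{lemma}

\subsection{Proof of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $\beta=L\eta\le1$, $y=q/\bar\phi$, $\bar D=D/\bar\phi$ and $x=W-\eta y$. A superscript $+$ denotes the value after one block. Nothing changes in a block with $|\cL|<K$. The observation epochs use fresh randomness after $v$ is chosen, and $\bar\phi\ge1-\mu_{rH}$. Lemmas~\ref{lem:est} and~\ref{lem:select} therefore give, with $V=CV_0$,
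\begin{equation}\label{eq:moments}
\E'\bar D=\tilde g(W)-\E'v,\qquad\E'\normsq{\bar D}\le V,\qquad\E'\normsq{v-\nabla F(W)}\le V .
\end{equation}

First, we bound the query. We have $y^+=(1-\beta)y+\bar D$, and Lemma~\ref{lem:select} gives $\inner y{\E'\bar D}\le0$. Hence $\E'\normsq{y^+}\le(1-\beta)\normsq y+V$. By induction, in every block,
\begin{equation}\label{eq:query}
\E\normsq y\le V/\beta .
\end{equation}

Next, we follow $x$. Its increment is $x^+-x=-\eta(v+\bar D-\beta y)$. By Eq.~\eqref{eq:moments}, the vector in parentheses has conditional mean $h=\tilde g(W)-\beta y$ and conditional variance at most $4V$. Smoothness and $\beta\le1$ yield
\begin{align*}
\E'F(x^+)-F(x)&\le-\eta\inner{\nabla F(x)}h+\frac{\eta\beta}2\left(\normsq h+4V\right)\\
&\le-\frac\eta2\normsq{\nabla F(x)}+\frac\eta2\normsq{\nabla F(x)-h}+2\eta\beta V .
\end{align*}
Since $\|\nabla F(x)-\nabla F(W)\|\le\beta\|y\|$, Lemma~\ref{lem:bias} gives $\|\nabla F(x)-h\|\le\sqrt{\Phi_{rH}}+2\beta\|y\|$. Multiply the descent inequality by $\Pr(|\cL|\ge K)\ge1/2$, take expectations and sum over the blocks. Using Eq.~\eqref{eq:query} and the initial value $x=W^0$, we obtain
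\[
\frac1J\sum_{\text{blocks}}\E\normsq{\nabla F(x)}\le\frac{4\Delta}{\eta J}+\left(\sqrt{\Phi_{rH}}+2\sqrt{\beta V}\right)^2+4\beta V .
\]
Passing from $x$ to $W$ adds at most $\sqrt{\beta V}$ in root mean square. Thus
\[
\left(\E\normsq{\nabla F(\hat W)}\right)^{1/2}\le\sqrt{\Phi_{rH}}+5\sqrt{\beta V}+2\sqrt{\frac{L\Delta}{\beta J}} .
\]
Substituting $\beta=\min\{1,\sqrt{L\Delta/(V_0J)}\}$ and $J\ge T/(2(r+1)H)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the lists of Lemma~\ref{lem:nodes} for $d=rH$ and a small parameter $\gamma'>0$. Set
\[
m=\left\lfloor\frac{(1-\gamma')N}{k_++k_-}\right\rfloor,\qquad
n=\left\lfloor\frac{N-m(k_++k_-)}2\right\rfloor,\qquad
\mu=\frac{m(k_+-k_-)}N .
\]
For large $N$, we have $n\ge\gamma'N/3$ and $(1-3\gamma')\mu_{rH}\le\mu<1$. Let $\mathcal A^\pm$ consist of $m$ copies of $\mathbf p^\pm$ and $n$ clients of probability $a$. In the first population, $\mathcal A^+$ has sign $+1$ and $\mathcal A^-$ has sign $-1$. In the second, the signs are reversed. At most one client remains, and it has sign $0$ and probability $a$ in both. The average signs are $\pm\mu$.

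Pad each copy of $\mathbf p^-$ to length $k_+$ with fictitious clients of probability $0$. This changes neither the power sums nor the observations. Let $P^\pm$ be the law of the histogram path of $\mathcal A^\pm$ after padding. Pass from $P^+$ to $P^-$ by replacing one copy at a time. At each step, the two laws arise from those of Lemma~\ref{lem:hide} by adding the same independent histogram path, namely that of the other $m-1$ copies. The triangle inequality gives
\[
\hel(P^+,P^-)\le Cm\sqrt{Tn^{-(r+1)}}\le C\sqrt{T/N^{r-1}} .
\]

The signed transcript is generated from the three independent histogram paths, one for each sign, by a randomized map that is the same in both populations. For a sliding window, list the nonzero patterns of round $t$ with their signs and multiplicities, and shuffle them. For rotating pseudonyms, list them at the last observed round of each epoch, and attach fresh pseudonyms. The transcripts are therefore within total variation $2\hel(P^+,P^-)$. Apply Lemma~\ref{lem:two}, with $\gamma'$ so small that $\zeta^2\mu^2/(1-\mu^2)\ge(1-\gamma)\Phi_{rH}$.
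\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:rounds}]
Assumption~\ref{ass:smooth} implies $\normsq{\nabla F(W^0)}\le2L\Delta$. Together with Theorem~\ref{th:upper} for $K=1$, this bounds the upper limit in Theorem~\ref{th:main}. Theorem~\ref{th:lower} bounds the lower limit, since $\gamma$ is arbitrary.

For the corollary, let $r=\max\{\lceil\alpha\rceil,2\}$. Then $\Phi_{rH}<\varepsilon^2$, so $O(N^{r-2})$ rounds suffice by Theorem~\ref{th:upper}. If $r\ge3$, then $\min\{2L\Delta,\Phi_{(r-1)H}\}>\varepsilon^2$. Theorem~\ref{th:lower} at order $r-1$, with small $\gamma$, then shows that $\Omega(N^{r-2})$ rounds are necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ms}]
The inner limit exists because the minimax error is non-increasing in $T$.

For the upper bound, let $p_i$ be the probability of the cluster of client $i$, so that $\E Y_{i,j}^l=(p_i/B)^j$. Take $d=H$ and write $\phi(p)=\sum_{j=1}^Hc_jp^j$. With $v=0$, the one-epoch statistic $D=\sum_jc_jB^jX_j^1$ has mean $\bar\phi\,\tilde g(W)$. Its second moment is at most $C_B(\zeta^2+\sigma^2+\normsq{\nabla F(W)})$, where $C_B$ depends on $B$ but not on $T$. Update $W\leftarrow W-\eta D$ in each of $J=\lfloor T/H\rfloor$ epochs. Lemma~\ref{lem:bias} gives $2\inner{\nabla F}{\tilde g}\ge\normsq{\nabla F}-\Phi_H$. By smoothness, a uniformly random iterate satisfies
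\[
(\bar\phi-L\eta C_B)\,\E\normsq{\nabla F(\hat W)}\le\bar\phi\,\Phi_H+\frac{2\Delta}{\eta J}+L\eta C_B(\zeta^2+\sigma^2).
\]
Take $\eta=J^{-1/2}$ and let $T\to\infty$. If $2L\Delta<\Phi_H$, return $W^0$ instead.

For the lower bound, take the lists of Lemma~\ref{lem:nodes} for $d=H$. Assign $\lfloor B/(k_++k_-)\rfloor$ copies of $\mathbf p^\pm$ to clusters of sign $\pm1$, and give the remaining clusters sign $0$ and probability $a$. Reverse the signs to obtain the second population. Up to the random pseudonyms, an epoch reveals which rounds are empty, which rounds show the same cluster, and the signs of the clusters seen. The probability of such an outcome is a power of $1-\sum_cp_c/B$ times one factor for each sign. Each factor has the form
\[
\sum_{c_1,\dots,c_j\text{ distinct, of that sign}}\ \prod_{l=1}^j(p_{c_l}/B)^{n_l},\qquad n_l\ge1,\quad\sum_ln_l\le H .
\]
This is a symmetric polynomial of degree at most $H$, and it is unchanged by padding with zeros. By Fact~\ref{fact:newton} below, it has the same value in both populations. Epochs are independent, so the signed transcripts have the same law for every $T$. Apply Lemma~\ref{lem:two} with $\tau=0$, let $B\to\infty$, and then let $\gamma\to0$.
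\end{proof}

\subsection{Proof of the Lemmas}\label{app:proofs}

Besides the Hoeffding and Chernoff bounds, we use two classical facts.

\begin{fact}[Newton's identities]\label{fact:newton}
A real symmetric polynomial of total degree at most $d$ is a polynomial in the power sums of orders $1,\dots,d$.
\end{fact}

\begin{fact}[Harris~\cite{harris}]\label{fact:harris}
Two non-decreasing functions of finitely many independent Bernoulli variables have non-negative covariance.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
We have $\tilde g-\nabla F=\frac1{N\bar\phi}\sum_i(\phi(p_i)-\bar\phi)(\nabla F_i-\nabla F)$. Since $|\phi(p_i)-1|\le\mu_d$,
\[
\frac1N\sum_i(\phi(p_i)-\bar\phi)^2\le\mu_d^2-(\bar\phi-1)^2
=\frac{\mu_d^2\bar\phi^2-(\bar\phi-1+\mu_d^2)^2}{1-\mu_d^2}\le\frac{\mu_d^2\bar\phi^2}{1-\mu_d^2}.
\]
The Cauchy--Schwarz inequality and Assumption~\ref{ass:het} give the claim.
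\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $u_i=\nabla F_i(W)-v$ and $U^2=\frac1N\sum_i\normsq{u_i}\le\zeta^2+\normsq{v-\nabla F(W)}$. For $s=1$, we have $\E D_{j,1}=\frac1N\sum_ip_i^ju_i$, and Jensen's inequality gives $\E\normsq{D_{j,1}}\le U^2+\sigma^2$.

Let $s\ge2$, and define $y_i=\sum_{l=1}^s\omega_s^lY_{i,j}^l$ and $m_i=\sum_{l=1}^s\omega_s^lY_{i,H}^l$. The pairs $(y_i,m_i)$ are bounded and independent over $i$. A cyclic shift of the epochs shows that $(y_i,m_i)$ has the same law as $\omega_s(y_i,m_i)$. Hence every monomial in $y_i,m_i$ of degree between $1$ and $s-1$ has mean zero. It follows that
\[
\E\Big[y_i\Big(\sum_{i'}m_{i'}\Big)^{s-1}\Big]=\E[y_im_i^{s-1}],
\]
and that this moment equals the joint cumulant of $y_i$ and $s-1$ copies of $m_i$. Cumulants are multilinear and add over independent epochs, and $\omega_s^{ls}=1$. The moment is therefore $s$ times the joint cumulant of $Y_{i,j}^1$ and $s-1$ copies of $Y_{i,H}^1$. The latter is the $(s-1)$th derivative at $u=0$ of
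\[
\frac{\E[Y_{i,j}^1\exp(uY_{i,H}^1)]}{\E\exp(uY_{i,H}^1)}=\frac{p_i^j+p_i^H(e^u-1)}{1+p_i^H(e^u-1)},
\]
which is $\phi_{j,s}(p_i)$. The gradient noise has mean zero given the visibility. Thus $\E D_{j,s}=\frac1N\sum_i\phi_{j,s}(p_i)u_i$, and summing with the coefficients $c_{j,s}$ gives $\E D$.

For the second moment, the first factor in Eq.~\eqref{eq:good} is $\frac1N\sum_iy_iu_i$ plus a noise term. Given the visibility, the noise term has second moment at most $s\sigma^2/N$. The $y_i$ are independent, centered and bounded by $s$, so expanding the fourth power gives
\[
\E\Big\|\frac1N\sum_iy_iu_i\Big\|^4\le\frac{3s^4U^4}{N^2}.
\]
Hoeffding's inequality, applied to real and imaginary parts, gives $\E|\sum_im_i|^{4s-4}\le CN^{2s-2}$. By Cauchy--Schwarz, $\E\normsq{D_{j,s}}\le C(U^2+\sigma^2)N^{s-2}$. Summing the $rH$ terms of $D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
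Clients enter $\cL$ independently of each other and of the past, with probabilities between $\Lambda K/N$ and $(b/a)\Lambda K/N$. If a set $A$ has $|A|\ge N/2$, then $\E|\cL\cap A|\ge\Lambda K/2\ge2K$. The Chernoff bound and Eq.~\eqref{eq:Lambda} give
\begin{equation}\label{eq:chernoff}
\Pr(|\cL\cap A|<K)\le e^{-\Lambda/16}\le1/2 .
\end{equation}
In particular $\Pr(|\cL|\ge K)\ge1/2$, and therefore
\[
\E'\normsq{v-\nabla F(W)}\le\frac2K\,\E\sum_{i\in\cL}\normsq{g_i-\nabla F(W)}\le2(b/a)\Lambda(\zeta^2+\sigma^2).
\]

We next show that every set $A$ of clients satisfies
\begin{equation}\label{eq:share}
f(A):=\E'\min\{|\cL\cap A|/K,\,1\}\ \ge\ \lambda(A):=\sum_{i\in A}\lambda_i .
\end{equation}
Note that $\lambda_i/\lambda_{i'}\le\kappa$ for all $i,i'$. If $|A|\le N/2$, put $x=2\kappa|A|/N$. Then $\lambda(A)/(1-\lambda(A))\le x$, so $\lambda(A)\le1-e^{-x}$. By Fact~\ref{fact:harris}, conditioning on $|\cL|\ge K$ can only increase the expectation that defines $f(A)$. Using $1-e^{-1/K}\ge1/(2K)$, we get
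\[
f(A)\ge1-\E e^{-|\cL\cap A|/K}\ge1-e^{-\Lambda|A|/(2N)}\ge1-e^{-x}.
\]
If $|A|>N/2$, then on the event $|\cL|\ge K$ we have $(K-|\cL\cap A|)_+\le|\cL\setminus A|\,\mathbf 1\{|\cL\cap A|<K\}$. The two factors on the right are independent. By Eqs.~\eqref{eq:chernoff} and~\eqref{eq:Lambda},
\[
1-f(A)\le2(b/a)\Lambda e^{-\Lambda/16}\,\frac{N-|A|}N\le\frac{N-|A|}{\kappa N}\le1-\lambda(A).
\]
This proves Eq.~\eqref{eq:share}.

Finally, draw the gradients of all $N$ clients, independently of $\cL$, and condition on them. Order the scores as $u_1\ge\dots\ge u_N$, and let $A_j$ contain the first $j$ clients in this order. The average of the top $K$ scores in $\cL$ is
\[
u_N+\sum_{j<N}(u_j-u_{j+1})\min\{|\cL\cap A_j|/K,\,1\}.
\]
By Eq.~\eqref{eq:share}, its conditional mean is at least $u_N+\sum_{j<N}(u_j-u_{j+1})\lambda(A_j)=\sum_i\lambda_i\inner q{g_i}$. Averaging over the gradients gives $\inner q{\E'v}\ge\inner q{\tilde g(W)}$.
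\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
For nodes $a\le x_0<\dots<x_d\le b$, let $w_j=\prod_{i\ne j}x_i/(x_i-x_j)$, which has sign $(-1)^j$. By Lagrange interpolation, $\sum_jw_jQ(x_j)=Q(0)$ for every polynomial $Q$ of degree at most $d$. Thus $\sum_jw_j=1$, and $\sum_jw_jx_j^l=0$ for $1\le l\le d$.

Take $Q(p)=\mathsf T_d((a+b-2p)/(b-a))$ and the nodes at which $Q(x_j)=(-1)^j$. Then $\sum_j|w_j|=Q(0)=1/\mu_d$. By continuity, there are rational nodes in $[a,b]$ with $\sum_j|w_j|\le1/((1-\gamma)\mu_d)$. Their weights are rational, with some common denominator $k$. Put $k|w_j|$ copies of $x_j$ in $\mathbf p^+$ if $w_j>0$, and in $\mathbf p^-$ otherwise. The lists are $d$-matched, with $k_+-k_-=k$ and $k_++k_-=k\sum_j|w_j|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Translate so that $W^0=0$, and let $W_1$ denote the first coordinate of $W$. Use exact gradients of
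\[
F_i(W)=\frac L2\normsq W-\chi_iGW_1,\qquad G^2=\min\left\{\frac{2L\Delta}{\mu^2},\ \frac{\zeta^2}{1-\mu^2}\right\}.
\]
In both populations, the initial gap is $G^2\mu^2/(2L)\le\Delta$ and the heterogeneity is at most $G^2(1-\mu^2)\le\zeta^2$. A sign determines the whole local objective. Hence $\hat W$ is the same randomized function of the signed transcript in both populations, and its two laws share mass at least $1-\tau$. For every $W$, the two squared gradient norms sum to at least $(LW_1-G\mu)^2+(LW_1+G\mu)^2\ge2G^2\mu^2$. One of the two expected errors is therefore at least $(1-\tau)G^2\mu^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Since $\hel^2\le2$, we may assume that $n$ is large and $T\le n^{r+1}$. We will write each transition probability as the value at $z=1$ of an analytic function. The functions for $P$ and $P'$ will agree to order $r$ at $z=0$ and will be bounded on a large disc.

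\emph{Step 1: the likelihood.} Let $\bar n=n+k$. For a binary word $x$, let $\pi(x)$ be its probability under independent Bernoulli$(a)$ bits. Write a pattern on $I_t$ as $y0$ or $y1$, where the prefix $y$ may be empty, and set $\nu_t(y)=\nu_t(y0)+\nu_t(y1)$. For patterns and prefixes $x$, define
\[
\xi_t(x)=\frac{\nu_t(x)}{\bar n\pi(x)}-1,\qquad
\delta_t=\bar n^{-1/2}+\max_x|\xi_t(x)|,\qquad
\delta_*=\bar n^{-(r+1)/(2r+4)} .
\]
A sequence of integer arrays is \emph{consistent} if, for each $s\ge2$, the arrays at times $s-1$ and $s$ have the same marginal on $I_s\setminus\{s\}$. In particular, they all have the same total mass. A consistent path $\nu_1,\dots,\nu_t$ of mass $\bar n$ is \emph{good} if $\delta_s\le\delta_*$ for all $s\le t$. For large $n$, all counts on a good path exceed $k$.

Given the past, the background clients with prefix $y$ split binomially between $y0$ and $y1$. A consistent non-negative path $\nu^0$ of mass $n$ therefore has background probability $\prod_s\psi(\nu_s^0)$, where
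\[
\psi(\nu)=\prod_y\binom{\nu(y)}{\nu(y1)}a^{\nu(y1)}(1-a)^{\nu(y0)} .
\]
Fix a good path $\nu$, and let $U_s$ be the random histogram of the group $\mathbf p$. The path $\nu-U$ is always consistent and non-negative. Hence $P(\nu_1,\dots,\nu_t)=\E\prod_{s\le t}\psi(\nu_s-U_s)$, with the expectation taken over the group. For complex $z$, define
\[
A_{s,x}(z)=\prod_{l=0}^{U_s(x)-1}\left(1+z\,\xi_s(x)-\frac{z^2l}{\bar n\pi(x)}\right),\qquad
1+f_s(z)=\prod_y\frac{A_{s,y0}(z)A_{s,y1}(z)}{A_{s,y}(z)} .
\]
We have $\nu_s(x)!/(\nu_s(x)-U_s(x))!=(\bar n\pi(x))^{U_s(x)}A_{s,x}(1)$. Since $\pi(y1)=a\pi(y)$ and $\pi(y0)=(1-a)\pi(y)$, the prefactors cancel, and $\psi(\nu_s-U_s)/\psi(\nu_s)=1+f_s(1)$. Consequently,
\begin{equation}\label{eq:lik}
P(\nu_1,\dots,\nu_t)=Z_t(1)\prod_{s\le t}\psi(\nu_s),\qquad Z_t(z)=\E\prod_{s=1}^t(1+f_s(z)).
\end{equation}
Set $Z_t=1$ for $t\le0$, and let $R_t=Z_t/Z_{t-1}$. Primes denote the same objects for $\mathbf p'$. Note that $f_s(0)=0$ and $R_t(0)=1$.

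\emph{Step 2: agreement to order $r$.} The coefficient of $z^j$ in $\log(1+z\xi_s(x)-z^2l/(\bar n\pi(x)))$ is a polynomial in $l$ of degree at most $\lfloor j/2\rfloor$. Its sum over $0\le l<U_s(x)$ is a polynomial in $U_s(x)$ of degree at most $\lfloor j/2\rfloor+1$, which is at most $j$ for $j\ge1$. Exponentiating, we see that the coefficient of $z^j$ in $\prod_s(1+f_s(z))$ is a polynomial of degree at most $j$ in the entries of $U_1,\dots,U_t$.

A product of $j$ such entries is a sum of indicators, each involving at most $jH$ attendance bits. Its expectation is thus a symmetric polynomial in $\mathbf p$ of degree at most $jH$. By Fact~\ref{fact:newton}, the Taylor coefficients of $Z_t$ and $Z_t'$ agree up to order $r$. The same then holds for $R_t$ and $R_t'$.

\emph{Step 3: a bound that is uniform in time.} The function $1+f_s$ has $k$ factors in its numerator and $k$ in its denominator, and $1/\bar n\le\delta_s^2$. Hence there is $c=c(a,k,H)>0$ such that $f_s$ is analytic and
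\begin{equation}\label{eq:small}
|f_s(z)|\le w:=\frac1{3H2^H}\qquad\text{for }|z|\le c/\delta_s .
\end{equation}
A \emph{chain} is a sequence $t=t_1>\dots>t_i\ge1$ whose consecutive gaps are less than $H$. Expand $Z_t-Z_{t-1}=\E[f_t\prod_{s<t}(1+f_s)]$ over sets of times, and group the sets by their maximal initial chain. The remaining times of such a set form an arbitrary subset of $[1,t_i-H]$. Their factors are independent of those in the chain, because $f_s$ depends only on the group's attendance in $(s-H,s]$. Therefore $Z_t-Z_{t-1}=\sum_{\text{chains}}\E[f_{t_1}\cdots f_{t_i}]Z_{t_i-H}$. Wherever the earlier $Z_s$ are nonzero, this reads
\begin{equation}\label{eq:chain}
R_t=1+\sum_{\text{chains}}\E[f_{t_1}\cdots f_{t_i}]\prod_{s=t_i-H+1}^{t-1}R_s^{-1}.
\end{equation}
There are at most $H^i$ chains of length $i$. For each, all indices in the corresponding term exceed $t-iH$, so the last product has at most $iH$ factors. Induction on $t$ now shows that, on the disc $|z|\le c/\delta_*$, the function $Z_t$ has no zeros and
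\begin{equation}\label{eq:disc}
|R_t(z)-1|\le\sum_{i\ge1}(H2^Hw)^i=\frac12 .
\end{equation}
By Cauchy's estimate, the coefficient of $z^j$ in $R_t$ has modulus at most $(\delta_*/c)^j$.

We need a sharper bound for $j=r+1$. We claim that the coefficient of $z^j$ in $R_t$ is unchanged if all $f_s$ with $s\le t_0$ are replaced by zero, for any $t_0\le t-jH$. This is clear for $j=0$. For $j\ge1$, only chains of length $i\le j$ contribute in Eq.~\eqref{eq:chain}, and their times exceed $t-iH\ge t_0$. They involve coefficients of order at most $j-i$ of functions $R_s$ with $s>t-iH$, and these are unchanged by induction on $j$. This proves the claim.

Apply it with $t_0=t-(r+1)H$, and put $\hat\delta_t=\max\{\delta_s:\max(t_0,0)<s\le t\}$. After the replacement, Eqs.~\eqref{eq:small}--\eqref{eq:disc} hold on the disc of radius $c/\hat\delta_t$. So the coefficient of $z^{r+1}$ in $R_t$ has modulus at most $(\hat\delta_t/c)^{r+1}$. The same bounds hold for $R_t'$. For large $n$ we have $\delta_*\le c/2$, and Step 2 gives
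\begin{equation}\label{eq:ratio}
|R_t(1)-R_t'(1)|\le2(\hat\delta_t/c)^{r+1}+4(\delta_*/c)^{r+2}\le C\hat\delta_t^{\,r+1},
\end{equation}
where we used $\delta_*^{r+2}=\bar n^{-(r+1)/2}\le\hat\delta_t^{\,r+1}$.

\emph{Step 4: summing over rounds.} By Eq.~\eqref{eq:lik}, the transition probabilities along a good path are $\psi(\nu_t)R_t(1)$ and $\psi(\nu_t)R_t'(1)$. Both are positive by Eq.~\eqref{eq:disc}. By Eq.~\eqref{eq:ratio}, their log-ratio $u_t$ satisfies $|u_t|\le C\hat\delta_t^{\,r+1}\le1$ for large $n$. Set $u_t=0$ if the path up to time $t$ is not good.

Under either law, each count $\nu_t(x)$ is within $k$ of a Binomial$(n,\pi(x))$ variable. Hoeffding's inequality gives $\Pr(\sqrt{\bar n}\,\delta_t>h)\le Ce^{-h^2/C}$ for all $h\ge0$. Let $\tau$ be the larger of the two probabilities that the full path is not good. Since $T\le n^{r+1}$,
\begin{equation}\label{eq:tails}
\E\,\hat\delta_t^{\,2r+2}\le Cn^{-(r+1)},\qquad
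\tau\le CT\exp\!\big(-n^{1/(r+2)}/C\big)\le Cn^{-(r+1)} .
\end{equation}

Define $\tilde P$ and $\tilde P'$ by conditioning every transition on the path remaining good. If a good path has no good continuation, both processes stop there, and the later $u_t$ are zero. We have $\tilde P\ge P$ on good paths, so $\TV(P,\tilde P)\le\tau$. Likewise $\TV(P',\tilde P')\le\tau$. Given a good past, the transition law of $\tilde P'$ is that of $\tilde P$ multiplied by $e^{-u_t}$ and renormalized. With $\tilde\E_t$ denoting expectation under the transition law of $\tilde P$, the divergence between the two transitions is
\[
\tilde\E_tu_t+\log\tilde\E_te^{-u_t}\le\tilde\E_t[u_t+e^{-u_t}-1]\le\tilde\E_tu_t^2 .
\]
The chain rule, the bound $u_t^2\le1$ and Eq.~\eqref{eq:tails} give
\[
\KL(\tilde P\,\|\,\tilde P')\le\sum_{t=1}^T\left(\E_Pu_t^2+\tau\right)\le CTn^{-(r+1)} .
\]
Finally, $\hel(P,P')\le2\sqrt{2\tau}+\KL(\tilde P\,\|\,\tilde P')^{1/2}$, which proves the lemma.
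\end{proof}

\end{document}
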